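# LEAST-INDEX PIVOTING CAN BE SUPERPOLYNOMIAL UNDER EVERY NUMBERING OF THE VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We construct nondegenerate linear programs in $N$ variables, each with a specified initial basis, on which Bland's least-index rule makes at least $2^{N^{1/11}}$ pivots however the variables are numbered. The same bound holds for Keller's algorithm with the least-index rule on strictly convex quadratic programs. For each fixed $\alpha\in(0,1)$, related programs require $2^{N^{\alpha/11}}$ pivots even if the numbering may be changed $N^{1-\alpha}$ times during the computation.

## 1. Introduction.

Bland's rule [5] makes the simplex method finite by numbering the variables once and always choosing the candidate of least index. Chang and Cottle [6] showed that the same device makes Keller's quadratic programming algorithm [12] finite. They acknowledged that the rule tends to be slow. They also recalled a finding of Avis and Chvátal [2], that a suitable arrangement of the variables can make it faster than the customary rules. Every numbering gives a finite method, so the numbering may be chosen for speed. Does every program have a numbering under which the rule is fast, even if that numbering is hard to find?

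The known lower bounds leave this question open. Avis and Chvátal [2] gave an exponential example for one numbering. Friedmann, Hansen and Zwick [10] proved that a random numbering can require $2^{\tilde\Omega(\sqrt N)}$ pivots in expectation, which does not exclude a good numbering. Disser, Loho, Maat and Mosis [8] treat a broad class of index-based rules with memory, but the numbering is part of their instance. Closest in form is the theorem of Black and Xue [4] that a single program can make every coherent, or shadow, path exponentially long. It concerns a different family of paths.

There is a reason why the usual examples cannot answer the question. Suppose that an improving path leads to the optimum and that no variable leaves the basis after entering along it. Number the entering variables $1,2,\dots$ in their order of entrance. Bland's rule then follows this path and makes fewer than $N$ pivots. Such a path exists from every vertex of a combinatorial cube, including those of Klee–Minty type. A negative answer therefore needs a polytope on which every improving path to the optimum returns to a facet that it has left. The classical example is Todd's counterexample to the monotone Hirsch conjecture [14], where the forced return costs one extra pivot.

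We show that this small loss can be amplified. There are nondegenerate linear programs, with data of polynomial length and a specified initial basis, on which **all $N!$ numberings** require at least $2^{N^{1/11}}$ pivots (Theorem 1). To our knowledge, this is the first superpolynomial lower bound for Bland's simplex rule under the best numbering. It extends to Keller's algorithm, and in a weaker form to rules that renumber the variables up to $N^{1-\alpha}$ times (Theorem 2).

The proof has three parts. First we build a parametric program that is slow under every numbering, provided that its variables take precedence over the pivots that move the parameter. Next we use copies of a polytope modelled on Todd's to ensure that this proviso holds somewhere. Finally, a fractional objective lets the progress of the simplex method itself move the parameter.

## 2. Linear and quadratic programming.

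### 2.1 Statement of the problem.

We consider programs of the form

$$\text{minimize } c(x)\quad\text{over}\quad P=\{x\in L:\ x\ge 0\},\tag{1}$$

where $L$ is an affine subspace, $c$ is affine, and $P$ is bounded. When a polytope is given by inequalities, its *variables* are their slacks. It is *nondegenerate* if exactly $\dim L$ variables vanish at each vertex. These are the nonbasic variables. Each of them opens an edge, and we call it *improving*, *neutral* or *worsening* according as $c$ decreases, is constant or increases along that edge. The leaving variable is then unique, so Bland's rule for breaking ties plays no part.

**Definition.** Given a numbering of the variables, a pivot is *admissible* if the entering variable is not worsening and no variable of smaller index is improving. A path is admissible if all its pivots are.

Bland's rule makes admissible pivots. Allowing neutral pivots as well will make our bounds stable under perturbation of the objective.

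We use two standard operations on a nondegenerate polytope $P$. The first is a form of the wedge of Klee and Walkup [13]. A *split* of $P$ is obtained by substituting

$$x_l=o_l+\sum_j\alpha_{lj}s_{lj},\qquad s_{lj}\ge0,$$

where the $\alpha_{lj}$ are positive and the *offsets* $o_l$ are too small to change the feasible bases of $P$. The $s_{lj}$ are the *parts* of $x_l$. If the parts are numbered, the *effective index* of $x_l$ is the least index of its parts.

**Lemma 1.** *A vertex of a split has one basic part for each basic variable of a vertex of $P$, and no other basic parts. One of these two vertices is optimal if and only if the other is. An admissible pivot of the split either exchanges two parts of one variable or performs a pivot of $P$ that is admissible for the effective indices.*

Proof. The columns and reduced costs of the parts of $x_l$ are positive multiples of those of $x_l$. This gives the first two assertions. If $x_l$ is improving, so is its part of least index. Also, the effective index of a variable is at most the index of any of its parts. This gives the third. □

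The second operation is the transformation of Charnes and Cooper [7].

**Lemma 2.** *Let $\varphi,\psi$ be affine, with $\psi>0$ on $P$. The map $x\mapsto x/\psi(x)$ carries $P$ onto a polytope of the form* (1) *with the same variables and feasible bases, on which $\varphi/\psi$ becomes linear. At a vertex where $\varphi/\psi=\Phi$, the edges are classified for this objective as they are for $\varphi-\Phi\psi$ on $P$.*

Proof. Extend $\varphi$ and $\psi$ to linear functions on the span of $L$. The image is the section $\psi=1$ of the cone generated by $P$, and supports are preserved. At a neighboring vertex, $\varphi/\psi-\Phi$ and $\varphi-\Phi\psi$ have the same sign. □

### 2.2 A counter.

Consider *nodes* $1,\dots,m$, numbers $\beta_i$, and numbers $W_{il}$ for $l<i$. Minimize $c=-\sum_i\beta_i\xi_i$ subject to

$$\xi_i+\bar\xi_i=\Lambda^{m-i}+\sum_{l>i}W_{li}\,\xi_l,\qquad \xi_i,\bar\xi_i\ge0.\tag{2}$$

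For large $\Lambda$, backward induction shows that the right side lies strictly between $0$ and $2\Lambda^{m-i}$. Thus (2) is a nondegenerate deformed cube in the sense of [1]. Node $i$ is *on* if $\xi_i$ is basic and *off* if $\bar\xi_i$ is basic. Define its *input* $\rho_i$ and *output* $\pi_i$ by

$$\rho_i=\beta_i+\sum_{l<i}W_{il}\pi_l,\qquad \pi_i=\begin{cases}\rho_i&\text{if node $i$ is on,}\\ 0&\text{if it is off.}\end{cases}$$

Multiplying the equations (2) by the $\pi_i$ and adding gives

$$c=\text{constant}+\sum_i(\pi_i-\rho_i)\xi_i+\sum_i\pi_i\bar\xi_i.$$

So the nonbasic variable of a node is improving exactly when the node is off with positive input or on with negative input. Otherwise we call the node *correct*, and its output is $\max(\rho_i,0)$. While its input is constant, a correct node stays correct under admissible pivots. Computing through reduced costs in this way is familiar from, for example, [9].

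Fix $k\ge2$, and put $d=\lceil3\log_2k\rceil+10$ and $\ell=10kd$. The *counter* has $k$ successive levels, each consisting of $\ell$ *bits* followed by $\ell$ *gates*. Every bit of level $j$ has input $\sigma_j$, where $\sigma_1=1$. Let $V_j$ be the sum of the outputs of these bits. The gates of level $j$ have inputs $V_j,V_j-1,\dots,V_j-\ell+1$. If their outputs are $\pi^{(0)},\dots,\pi^{(\ell-1)}$, set

$$\sigma_{j+1}=1-2\pi^{(0)}+4\pi^{(1)}-4\pi^{(2)}+4\pi^{(3)}-\cdots .$$

When these gates are correct and $V_j\in\{0,\dots,\ell\}$, we have $\sigma_{j+1}=(-1)^{V_j}$.

Call the $k\ell$ variables $\xi_i$ of the bits *slow*, and the other $3k\ell$ variables *fast*. A numbering is *graded* if there are numbers $\tau_1>\dots>\tau_{k+1}$ with two properties:

1. Every fast variable has index below $\tau_{k+1}$.
2. Each level $j$ has at least five bits whose slow variables have indices strictly between $\tau_{j+1}$ and $\tau_j$. We call these bits *marked*.

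**Lemma 3.** *Under a graded numbering, every admissible path from a maximizer of $c$ to a minimizer has at least $2^k$ pivots.*

Proof. A *$j$-segment* is a portion of the path such that

- $\sigma_j=1$ throughout;
- the marked bits of level $j$ are off at its first vertex;
- no variable of index below $\tau_j$ is improving at its last vertex.

At a maximizer of $c$, all bits of level 1 are off. Hence the whole path is a 1-segment.

In a $j$-segment, bits of level $j$ can only be switched on, and this happens in increasing order of index. All marked bits are on at the end. In particular, the segment has at least five pivots. It suffices to show that for $j<k$ it contains two disjoint $(j+1)$-segments.

Let $X_1,\dots,X_5$ be the vertices from which the first marked bit and the next four bits of level $j$ are switched on. The five entering indices exceed $\tau_{j+1}$. So no variable of index below $\tau_{j+1}$, and hence no fast variable, is improving at any $X_i$. The gates are therefore correct there, and $\sigma_{j+1}$ alternates along $X_1,\dots,X_5$. Thus there are two disjoint pairs $(X_i,X_{i+1})$ with $\sigma_{j+1}=-1$ at $X_i$ and $\sigma_{j+1}=1$ at $X_{i+1}$.

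Take such a pair. At $X_i$ all bits of level $j+1$ are off, since otherwise a fast variable would be improving. After the pivot from $X_i$, the value $V_j$ is constant up to $X_{i+1}$. Let $Y$ be the first vertex after $X_i$ at which all gates of level $j$ are correct. At each vertex strictly between $X_i$ and $Y$ a fast variable is improving, so no marked bit is switched on. From $Y$ to $X_{i+1}$ the gates stay correct, so $\sigma_{j+1}=1$. This portion is a $(j+1)$-segment. □

### 2.3 A parametric program for all numberings.

Split each fast variable of the counter into $d$ parts. The resulting polytope has $q=k\ell(1+3d)$ variables. A *labelling* is a bijection between these variables and a fixed *pool* of $q$ variables. The use of duplicates and groups to control a random order is taken from [10].

**Lemma 4.** *There are $K=q\lceil\log_2q\rceil$ labellings such that, for every ordering of the pool, one of them gives the counter a graded effective numbering.*

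Proof. Fix an ordering. Divide its later half into $k$ equal consecutive blocks, and assign the last block to level 1, the one before it to level 2, and so on. Divide the bits of each level into five groups of size $2kd$. A labelling is successful if every fast variable has a part in the earlier half, and every group has a slow variable in the block of its level. A uniformly random labelling fails with probability at most

$$3k\ell\,2^{-d}+5k\Big(1-\frac1{2k}\Big)^{2kd}\le 35k^2d\,2^{-d}<\frac12 .$$

For $K$ independent labellings, the probability that all fail for some ordering is at most $q!\,2^{-K}<1$. □

Let $P_1,\dots,P_K\subset\mathbb R^q$ be the labelled polytopes, and let $c_\kappa$ be the objective of $P_\kappa$. We make them faces of one polytope by a variant of Balas's disjunctive construction [3]. In the affine hull of $P_\kappa$, choose a simplex with vertices $v_{\kappa i}$ whose relative interior contains $P_\kappa$. Define $S$ by

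$$\lambda_{\kappa i}\ge0,\qquad \sum_{\kappa,i}\lambda_{\kappa i}=1,\qquad o+\sum_{\kappa,i}\lambda_{\kappa i}v_{\kappa i}\ge0 .$$

The slacks of the last $q$ inequalities are the pool. The vector $o$ is small and generic, so that $S$ is nondegenerate.

Let $F_\kappa$ be the face on which $\lambda_{\kappa'i}=0$ for all $\kappa'\ne\kappa$. The $\lambda_{\kappa i}$ are positive throughout $F_\kappa$. Hence $F_\kappa$ is a split of the counter, whose parts are the pool variables under labelling $\kappa$.

Put $\theta_\kappa=2\kappa-\frac12$. For a small $\nu>0$, define

$$\gamma_\theta=\sum_{\kappa,i}\lambda_{\kappa i}\big[\theta_\kappa^2-2\theta\theta_\kappa+\nu(\theta_\kappa-\theta)\,c_\kappa(v_{\kappa i})\big].$$

This objective depends affinely on $\theta$. We write $\theta\approx j$ for $|\theta-j|<\frac14$.

**Lemma 5.** *For every numbering of $S$, or of a split of $S$, there is a $\kappa\in\{1,\dots,K\}$ such that any path with the following properties has at least $2^k$ pivots.*

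(a) *It starts at a minimizer of $\gamma_\theta$ for some $\theta\approx2\kappa$, and ends at a minimizer for some $\theta\approx2\kappa-1$.*

(b) *Each pivot is admissible for some $\gamma_\theta$, where $\theta\approx2\kappa$ on an initial portion of the path and $\theta\approx2\kappa-1$ on the rest.*

Proof. By Lemma 1 it is enough to treat $S$. Choose $\kappa$ by Lemma 4. All the parameter values concerned satisfy $|\theta-\theta_\kappa|<\frac34$. For $\kappa'\ne\kappa$, the reduced cost of $\lambda_{\kappa'i}$ at a vertex of $F_\kappa$ is

$$(\theta-\theta_{\kappa'})^2-(\theta-\theta_\kappa)^2+O(\nu)\ \ge\ 1+O(\nu)>0 .$$

So all minimizers lie in $F_\kappa$, and the path never leaves that face. On $F_\kappa$, the objective is a constant plus $\nu(\theta_\kappa-\theta)c_\kappa$. The initial portion of the path therefore consists of maximizers of $c_\kappa$. The rest is admissible for $c_\kappa$ and ends at a minimizer. Lemmas 1 and 3 apply. □

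From now on we call the variables of $S$ simply $x_1,\dots,x_n$, where $n\le q+Kq$. We rescale them so that

$$S=\{x\in L:x\ge0\}\subset[0,\tfrac12]^n .$$

Let $e=\dim S$. By nondegeneracy and compactness, there is an $\omega>0$ such that every $x\in L$ with $x\ge-\omega$ has at most $e$ coordinates that are $\le\omega$.

### 2.4 Forcing a variable to return.

Lemma 5 is useful only if $S$ is reoptimized between changes of the parameter. A numbering can prevent this by giving large indices to variables of $S$. We therefore build copies of $S$ from variables that have already entered the basis, since their indices are bounded by those used so far.

Let $\varepsilon>0$ be small in terms of $S$. A *gadget* is the polytope in coordinates $(u,v,w,t)$ with the eight variables

$$\begin{aligned}
a&=t+\varepsilon(w+u),& a'&=t+\varepsilon(w-u),\\
b&=t-\varepsilon v,& b'&=t+\varepsilon v,\\
y&=1-t-u-6v,& y'&=1-t+u+6v,\\
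p&=3-w-u-5v,\qquad& p'&=3-w+u+5v.
\end{aligned}$$

It is modelled on the four-dimensional examples with eight facets in [13] and [14]. We call $a,a',b,b'$ its *floors*. The substitution $(u,v)\mapsto(-u,-v)$ interchanges primed and unprimed variables. Since $b+b'=2t$ and $y+y'=2(1-t)$, we have $0\le t\le1$. Two further facts follow by substitution.

**(G1)** All four floors vanish at the origin, and

$$p+p'=6-(a+a'-b-b')/\varepsilon .$$

The edge from the origin opened by $a$ has $t=v=0$ and $u=w$. It ends at $u=1$, where $y=0$.

**(G2)** On the line $y=p=p'=0$ we have $w=3$, $v=1-t$ and $u=-5v$. There

$$a=(1+5\varepsilon)(t-t_0),\qquad t_0=\frac{2\varepsilon}{1+5\varepsilon},$$

and $a',b,b',y'$ are positive for $t_0\le t<1$.

Thus, in minimizing $p+p'$ from the origin, one first enters $a$ and meets the facet $y=0$, or does the same with primes. If $y$ then stays nonbasic, one arrives on an edge whose lower end is again the facet $a=0$.

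A *unit* $U$ has the following coordinates:

- a scalar $\mu$;
- an $n\times n$ array of gadgets, indexed by $(i,l)$;
- scalars $t_{01},\dots,t_{0n}$;
- points $x^0,x^1,\dots,x^n,x^*\in L$.

With $C=2n+3$, its inequalities are those of the gadgets together with

$$\mu\ge0,\qquad h=1-\mu\ge0,\tag{3}$$

$$t_{0l}\ge0,\qquad 1-t_{0l}\ge0,\qquad t_{0l}+\tfrac12-\mu\ge0,\tag{4}$$

$$x^i_l+1\ge0\qquad(i=0,\dots,n,*),\tag{5}$$

$$z_{il}=x^i_l-t_{il}+C\mu\ge0\qquad(i=0,\dots,n),\tag{6}$$

$$z_{*i}=x^*_i-\sum_{l=1}^n(y_{il}+y'_{il})+Ch\ge0\qquad(i=1,\dots,n).\tag{7}$$

Here $l$ runs from $1$ to $n$. To make $U$ nondegenerate, we increase the constant terms of all inequalities except (3) by generic amounts that are negligible beside $\varepsilon$. We omit these amounts from the formulas. They preserve the strict inequalities used below and only alter the offsets of splits.

Let $f$ be the sum of $p+p'$ over all gadgets. As *initial vertex* of $U$, take any vertex at which $\mu$ and all floors vanish. There $f=6n^2$.

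**Lemma 6.**

(a) *The facet $\mu=0$ is the product of a polytope in $x^*$ and of* rows *$B_0,\dots,B_n$. Row $B_i$ involves $x^i$ and the gadgets $(i,l)$, or the scalars $t_{0l}$ when $i=0$. Row $B_0$ is a split of $S$ in which $x^0_l$ has the parts $t_{0l}$ and $z_{0l}$.*

(b) *Let $i\ge1$, and select $y$ or $y'$ in each gadget of row $i$. The face of $B_i$ on which the selected variables and all $p,p'$ vanish is a split of $S$. The parts of $x^i_l$ are $z_{il}$ and, according to the selection, $a_{il}$ or $a'_{il}$.*

(c) *The face $f=h=0$ of $U$ is the product of a split of $S$ and a nonempty polytope in $x^0,\dots,x^n$ and the $t_{0l}$. In the split, $x^*_i$ has the parts $z_{*i}$ and all $y_{il},y'_{il}$. Every $t_{0l}$ and $z_{0l}$ is positive on this face.*

Proof. Let $\mu=0$. Then (5) and the choice of $C$ imply (7) strictly. By (6) we have $0\le t_{il}\le x^i_l$, so $x^i\in S$ and $t_{il}\le\frac12$. Hence (5) for $i\ne *$ and the last two inequalities of (4) also hold strictly. This proves (a). For (b), use (G2) in the equation $x^i_l=t_{il}+z_{il}$.

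Now let $f=h=0$. Then (5) and $t_{il}\le1$ imply (6) strictly, and (4) gives $t_{0l}\ge\frac12$. By (7), $x^*\in S$, and each gadget has $y+y'\le\frac12$, that is, $t\ge\frac34$. On the plane $p=p'=0$, the variables $y,y'$ serve as coordinates, and $w=3$, $u=-5v$, $|v|\le1$. So all floors are positive. The remaining inequalities describe the product in (c). □

In particular, $f$ attains the value $0$ on the facet $\mu=0$, and $h$ attains the value $0$ on the face $f=0$.

**Lemma 7.** *Consider a path in the facet $\mu=0$ that starts at the initial vertex and along which $f$ never increases.*

(a) *At each vertex of the path, $f$ is constant along the edge opened by $\mu$.*

(b) *The first variable of any given gadget to enter is $a$ or $a'$. In that pivot $y$ or $y'$, respectively, leaves.*

Proof. Call a gadget *anchored* if four of its variables vanish. By nondegeneracy these four determine its coordinates, and no more than four can vanish. We claim that, at each vertex of the path, a gadget that is not anchored has $p=p'=0$ and no vanishing floor.

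From $f\le6n^2$ and $|u+6v|\le1$ we obtain $|u|,|v|,|w|=O(n^2)$ in every gadget. Since $\varepsilon$ is small, a vanishing floor implies $t<\omega$. Moreover $y$ and $y'$ cannot both vanish, because $t\le\frac12$.

Fix a row $i\ge1$. It has dimension $e+4n$, so exactly $e+4n$ of its gadget variables and variables $z_{il}$ vanish. Let $I$ be the set of $l$ for which gadget $(i,l)$ is anchored and $z_{il}=0$. Each $l\in I$ accounts for five zeros, and every other $l$ for at most four. Hence $|I|\ge e$.

An anchored gadget has a vanishing floor, so $x^i_l=t_{il}<\omega$ for $l\in I$. By the choice of $\omega$, it follows that $|I|=e$ and that $x^i_l>\omega$ for $l\notin I$. Every $l\notin I$ therefore accounts for exactly four zeros. If its gadget is not anchored, then $z_{il}=0$, so $t_{il}>\omega$ and no floor vanishes. Three of $y,y',p,p'$ must then vanish, and these include $p$ and $p'$. The claim follows.

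Consequently, along an edge from a vertex of the path, $p+p'$ is constant in every gadget that does not contain the entering variable. This proves (a).

A gadget stays at its origin until one of its floors enters. By (G1), entering $b$ or $b'$ would increase $f$. If $a$ enters, the gadget moves along the edge described in (G1). At the next vertex it still has vanishing floors, so it is anchored. It has thus reached the end of that edge, where $y=0$. The case of $a'$ is symmetric. □

### 2.5 The program.

On $U$ define

$$g=\gamma_\theta(x^0)+\sum_{i=1}^n\gamma_{\theta-2K}(x^i)+\gamma_{\theta'}(x^*)=g_0+\theta g_1+\theta'g_2 ,$$

where $g_0,g_1,g_2$ are affine functions. Take $M=6K+1$ units. At a vertex of $U^M$, let $M_1$ be the number of units with $f>0$, and $M_2$ the number with $h>0$. Each edge of $U^M$ changes a single unit.

**Lemma 8.** *There is a linear program with the same variables and feasible bases as $U^M$, and there are numbers $\theta,\theta'$ for each vertex, such that the following hold.*

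(a) *If $M_1\ge1$, then $\theta\approx M_1$. In a unit with $\mu=0$, an edge that keeps $\mu=0$ is classified by the lexicographic sign of the change in $(f,g)$. The edge opened by $\mu$ is worsening if $f$ is constant along it.*

(b) *If $M_1=0$, then $\theta'\approx M_2$. Every edge is classified by the lexicographic sign of the change in $(f,h,g)$.*

Proof. We choose positive numbers $\delta,\eta,\zeta$ in this order, each sufficiently small in terms of its predecessors. Apply Lemma 2 to $U$ with $\psi=f+\delta h+\delta^2$. On the resulting polytope $U'$, the functions

$$F=f/\psi,\qquad H=\delta h/\psi,\qquad G_j=g_j/\psi\quad(j=0,1,2)$$

are linear. At a vertex, $F=0$ if $f=0$, and $F$ is within $1/(8M)$ of $1$ otherwise. At a vertex with $f=0$, the same is true of $H$ and $h$.

Apply Lemma 2 again, now to $(U')^M$ and the objective

$$\Phi=\frac{\sum(F+\eta H+\zeta G_0)}{1+\sum\big(2\eta H-\zeta G_1-(\zeta/\eta)G_2\big)},$$

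where the sums run over the units. This defines the program. At a vertex put $\theta=\Phi$ and $\theta'=\Phi/\eta$. Then $\theta\approx M_1$, and $\theta'\approx M_2$ if $M_1=0$.

By Lemma 2, an edge of a unit is classified by the change in

$$F+\eta(1-2\theta)H+\zeta(G_0+\theta G_1+\theta'G_2).$$

The factor $1-2\theta$ is below $-\frac12$ if $M_1\ge1$, and above $\frac12$ if $M_1=0$. There are finitely many edges, so the three terms take precedence in the order written.

Along an edge with $h$ constant, $F$ is a strictly increasing function of $f$. If $f$ is constant too, then so are $\psi$, $F$ and $H$, and the last term changes with the sign of the change in $g$. This proves the statement in (a) about edges that keep $\mu=0$.

Suppose next that $M_1\ge1$, and that $h$ decreases while $f$ is constant. If $f>0$, then $F$ increases. If $f=0$, then $F$ stays zero and $H$ decreases, while its coefficient is negative. In both cases the edge is worsening.

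Finally let $M_1=0$. An edge that increases $f$ increases $F$. On the face $f=0$, the function $H$ is strictly increasing in $h$ and has a positive coefficient. This gives (b). □

### 2.6 Length of the least-index path.

Start the program of Lemma 8 with every unit at its initial vertex. Fix any numbering and any admissible path to an optimal vertex.

*Stage 1* consists of the pivots made while $M_1\ge1$. By induction, using Lemmas 7(a) and 8(a), every unit keeps $\mu=0$ during this stage, and its value of $f$ never increases. A unit with $f>0$ has an improving variable, since $f$ attains $0$ on the facet $\mu=0$. So the path must reach $M_1=0$.

*Stage 2* consists of the remaining pivots. It begins with $M_2=M$. By Lemma 8(b), every unit keeps $f=0$, its value of $h$ never increases, and the path must reach $M_2=0$.

The *count* is $M_1$ in Stage 1 and $M_2$ in Stage 2. A unit *finishes* a stage when it ceases to contribute to the count. A *record* is a pivot whose entering index exceeds all earlier entering indices of the same stage. The next lemma rests on the recursive structure of Bland's rule, as described in [10].

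**Lemma 9.** *In each stage, and for each $j\in\{1,\dots,M\}$, some record is made from a vertex at which the count is $j$.*

Proof. Consider a record of Stage 1 with entering index $r$, and a unit that does not contain the entering variable. No variable of index below $r$ is improving. Hence this unit minimizes $f$ over the face on which $\mu$ and its nonbasic variables of index above $r$ vanish. It stays in that face until the next record, so it cannot finish before then.

Thus the count falls by at most one from a record to the next record, or to the end of the stage. The first pivot of the stage is a record, and the assertion follows. In Stage 2, argue in the same way with $h$ on the face $f=0$. □

**Theorem 1.** *For every $k\ge2$ there is a bounded nondegenerate linear program with $N=O(k^{10}\log^{13}k)$ variables and rational data of length polynomial in $k$, together with an initial vertex, that has the following property. Under every numbering of the variables, every admissible path from the initial vertex to an optimal vertex has at least $2^k$ pivots.*

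*In particular, for large $k$, Bland's rule makes at least $2^{N^{1/11}}$ pivots under every numbering.*

Proof. We begin with an observation. Suppose that, while the count of some stage lies in $\{j_0+1,\dots,j_0+2K\}$, a row or unit stays in one of the faces described in Lemma 6. Here $j_0=2K$ for a row $i\ge1$ in Stage 1, and $j_0=0$ for row 0 in Stage 1 or for the face $f=h=0$ in Stage 2. By Lemma 8, the edges of the corresponding split of $S$ are classified by $\gamma$ with a parameter within $\frac14$ of the count minus $j_0$. Suppose also that

$(*)$ each variable of $S$ has a part whose index is below the entering index of every record in this period.

Take $\kappa$ from Lemma 5. By Lemma 9, there are records at the counts $j_0+2\kappa$ and $j_0+2\kappa-1$. At both of their vertices, $(*)$ implies that no variable of $S$ is improving, so the split is at a minimizer. The intervening pivots of the split are admissible. By Lemma 5, there are at least $2^k$ of them.

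It remains to find such a split. Since $M>4K+2K$, some unit has finished Stage 1 when $M_1$ reaches $4K$, and has finished Stage 2 when $M_2$ reaches $2K$. Fix this unit. Let $T$ be the moment at which $M_1$ reaches $2K$, and let $r$ be the largest index that has entered by then, in any unit.

*Case 1. In some row $i\ge1$ of the unit, no variable $y$ or $y'$ has entered by time $T$.*

When $M_1$ reaches $4K$, every gadget of this row has $p=p'=0$ and so has left its origin. By Lemma 7(b), either its variable $a$ has entered and $y$ has left, or the same has happened with primes. The variable that left stays nonbasic until time $T$. Thus, for the counts $4K,\dots,2K+1$, the row stays in a face described in Lemma 6(b). Each $x^i_l$ has as a part the floor that entered earlier, and that floor has a smaller index than every later record. So $(*)$ holds.

*Case 2. For every $l$, one of the unit's variables $t_{0l},z_{0l}$ has index at most $r$.*

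Every record of Stage 1 after time $T$ has index above $r$. So $(*)$ holds for row 0 and the counts $2K,\dots,1$ of Stage 1.

*Case 3. Neither of the preceding cases holds.*

For some $l$, both $t_{0l}$ and $z_{0l}$ have indices above $r$. At the end of Stage 1, one of them is nonbasic, by Lemmas 1 and 6(a). Both are positive when the unit finishes Stage 2, by Lemma 6(c). So an index above $r$ enters during Stage 2, no later than the moment at which $M_2$ reaches $2K$. All subsequent records have indices above $r$.

For the counts $2K,\dots,1$ of Stage 2, the unit stays in the face $f=h=0$. Since Case 1 fails, each row $i\ge1$ contains a variable $y_{il}$ or $y'_{il}$ of index at most $r$. This variable is a part of $x^*_i$. So $(*)$ holds again.

This proves the bound on the number of pivots. As for the size of the program,

$$q=O(k^2\log^2k),\qquad K=O(k^2\log^3k),\qquad n=O(k^4\log^5k),$$

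and $N=O(Mn^2)=O(k^{10}\log^{13}k)$.

The numerical choices were made in a fixed number of rounds. Each asks only that a parameter be small or large enough in terms of determinants formed from earlier data. The generic perturbations may be taken to be successive powers of one small number. By Cramer's rule, all choices can be made with rational numbers of polynomial length. □

**Corollary.** *For every $k\ge2$ there is a strictly convex quadratic program*

$$\text{minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\le b,\ \ x\ge0,$$

*with $b>0$ and $O(k^{10}\log^{13}k)$ variables and constraints, on which Keller's algorithm with the double least-index rule of* [6], *started at $x=0$, makes at least $2^k$ major cycles under every numbering of the complementary pairs.*

Proof. Write the program of Theorem 1 in terms of its initial nonbasic variables. Perturb $c$ so that no edge is neutral and every previously non-neutral edge keeps its direction. Take $D$ to be a positive multiple of the identity, so small that the derivative of the objective has the sign of its linear part along the whole of every edge.

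The distinguished variable of Keller's algorithm is this derivative, so it never blocks the driving variable. The block $E$ of the schema in [6] is zero initially and remains zero under exchange pivots. Hence each major cycle is a single exchange pivot, and the algorithm follows Bland's path for the perturbed linear objective. That path is admissible for the original objective and ends at one of its minimizers. □

### 2.7 On renumbering during the computation.

One might hope to recover efficiency by revising the numbering from time to time. We allow the revisions to be made at any moments, with full knowledge of the program and of the path so far.

**Theorem 2.** *For every $k\ge2$ and $R\ge0$ there is a bounded nondegenerate linear program with $O((R+1)k^{10}\log^{13}k)$ variables, together with an initial vertex, on which the least-index rule makes at least $2^k$ pivots whenever the numbering is changed at most $R$ times.*

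*In particular, for each fixed $\alpha\in(0,1)$ and infinitely many $N$, there is a program with $N$ variables that requires $2^{N^{\alpha/11}}$ pivots even when $N^{1-\alpha}$ renumberings are allowed.*

Proof. Let $P$, $c$ and $v_0$ be the polytope, objective and initial vertex of Theorem 1, normalized so that $\min c=0$. Let $c_0$ be the sum of the variables that are nonbasic at $v_0$. For a small $\eta>0$, apply Lemma 2 to $P^{R+1}$ with

$$\Phi=\frac{\sum_{i=0}^R\eta^{2i}c(x^i)}{1-\eta\sum_{i=0}^Rc_0(x^i)},$$

and start every copy at $v_0$. The edges of copy $i$ are classified by $\eta^{2i}c+\eta\Phi c_0$.

Let $j$ be the first copy with $c(x^j)>0$. Then $\Phi$ is of exact order $\eta^{2j}$. For $i>j$ the term in $c_0$ dominates, so copy $i$ cannot leave $v_0$. For $i\le j$, every edge along which $c$ changes is classified by $c$. Thus the earlier copies stay optimal, and the pivots in copy $j$ are admissible for $c$ under the current numbering.

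The copies are therefore solved one after another, each starting from $v_0$. During one of these $R+1$ periods the numbering does not change, and Theorem 1 applies to that period.

For the last assertion, let $N_k$ be the number of variables of $P$, and take the least $R$ with $(R+1)^\alpha\ge2N_k^{1-\alpha}$. Then $N=(R+1)N_k$ satisfies $N^{1-\alpha}\le R$ and $N^\alpha=O(N_k)$. Hence $N^{\alpha/11}\le k$ for large $k$. □

**Remarks.** Any improving path can be followed by renumbering before each pivot. A version of Theorem 2 that allowed $N^{1+\alpha}$ renumberings would therefore exhibit polytopes whose shortest improving paths to the optimum are superlinear in the number of facets.

By Kalai's bound [11], our programs do have improving paths of length $N^{O(\log N)}$ to the optimum. Theorem 1 thus separates the best least-index path from the best simplex path by a superpolynomial factor.

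The exponent $1/11$ has not been optimized, and it is smaller than the exponent obtained in [10] for a random numbering. We do not know whether the best numbering can require $2^{\Omega(N)}$ pivots. Our programs also use coefficients of very different magnitudes, so they do not contradict the benefit that Avis and Chvátal observed from arranging the variables. They show that no such arrangement can give a polynomial guarantee from an arbitrary initial basis.
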